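# Multiple Descent for Minimum-Norm Interpolating ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overfitting behavior of ReLU networks that fit noisy labels with the smallest weight norm has been analyzed in one dimension, and when the dimension $d$ far exceeds the sample size $n$. The regime in between has remained open. We study it for Gaussian inputs, Gaussian noise and any superlinear polynomial sample size, measuring error in $L_p$ for $1\le p<2$. We show that 1) a two-layer minimum-norm interpolant is consistent if and only if $n$ stays away from $d^k$ for every *critical* integer $k$, and 2) consistency between these scales holds at every depth up to $d/\log^2 d$. At the critical scales, the two-layer error is bounded above and below by positive constants. The critical integers are determined by ground-state energies of spherical spin glasses. They include $2$ and at least one of any two consecutive integers, so the learning curve has infinitely many peaks.

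## 1 Introduction

**Background and motivation** A predictor that interpolates noisy labels may be consistent (*benign* overfitting), have bounded but non-vanishing error (*tempered* overfitting), or fail catastrophically (Bartlett et al., 2020; Mallinar et al., 2022). For neural networks, a natural interpolant to examine is the one with the smallest weight norm, which is the limit of vanishing weight decay.

Existing theory covers two extremes. On univariate data, two-layer networks overfit in a tempered way, both for classification (Kornowski et al., 2023) and for $L_p$ regression with $p<2$ (Joshi et al., 2024). When $d\gg n$, they can overfit benignly (Frei et al., 2023; Kornowski et al., 2023), but a linear predictor already interpolates there. Kornowski et al. examined intermediate dimensions experimentally. Harel et al. (2024) identify this regime, particularly for deep networks, as the main gap, and treat minimum-size threshold networks with binary weights.

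We determine the overfitting behavior of minimum-norm ReLU networks in the intermediate regime. It is not monotone. A two-layer network is consistent with $d^{3/2}$ samples, inconsistent with $d^2$ samples, and consistent again with $d^{5/2}$ samples. This alternation repeats infinitely often.

**Technical contributions** Minimum-norm networks have no closed form, and standard uniform convergence bounds are of constant order at the norm needed to fit noise. We therefore compute that norm, and a matching generalization bound, with their exact leading constants. There are three main steps.

- Between consecutive powers of $d$, the cost of fitting noise is $\sqrt{n/d}$ divided by a spin-glass ground-state energy. This cost is attained by averaging many near-ground states.
- At a critical power of $d$, the cost drops by a constant factor if the network carries a non-vanishing polynomial component. Norm minimization forces the network to take this saving, which produces the error.
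- The Frobenius constraint confines the low-degree part of the second layer to a low-dimensional space, up to a small perturbation. A contraction inequality with constant one then passes the two-layer bound through all later layers.

**Paper organization** Section 2 introduces the setting. Section 3 states the results and derives them from three propositions. The appendix contains further consequences, related work and the remaining proofs.

## 2 Preliminaries

**Notation.** We write $\gamma=N(0,I_d)$, $\|\cdot\|_p$ for the $L_p(\gamma)$ norm, and $|\cdot|$ for the Euclidean norm. Unless stated otherwise, $w$ is a unit vector. Limits are taken as $d\to\infty$, $a\ll b$ means $a/b\to0$, and "whp" means with probability tending to one. Constants $c,C>0$ may depend on fixed parameters but not on $d$. The map $\mathrm{clip}_T$ projects onto $[-T,T]$.

**Neural networks.** A depth-$L$ network, with arbitrary finite widths, is
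$$N_\theta(x)=W_L\,\mathrm{ReLU}(\cdots \mathrm{ReLU}(W_1x+b_1)\cdots)+b_L\in\mathbb R .$$
Let $P(\theta)=\prod_l\|W_l\|_F$. Then $\sum_l\|W_l\|_F^2\ge L\,P(\theta)^{2/L}$, with equality after rescaling the layers. For $L=2$, rescaling neurons reduces $P(\theta)$ to the sum over neurons of the absolute outer weight times the norm of the inner weights (Neyshabur et al., 2015). We call this sum the *cost*.

**Training set.** We observe $y_i=f^*(x_i)+\xi_i$ for $i\le n$, with independent $x_i\sim\gamma$ and $\xi_i\sim N(0,1)$. Other noise levels follow by rescaling. Since the output bias is free, we may assume $\mathbb Ef^*=0$. We set
$$\Lambda=\sqrt{n/d},\qquad \Delta=N_\theta-f^*.$$

**Minimum-norm interpolants.** Let $P_L$ be the infimum of $P(\theta)$ over depth-$L$ networks with $N_\theta(x_i)=y_i$ for all $i$. Fix any positive sequence $\varepsilon_d\to0$. A *minimum-norm interpolant* is an interpolant with $P(\theta)\le(1+\varepsilon_d)P_L$. This includes every exact minimizer of $\sum_l\|W_l\|_F^2$. Biases are not penalized.

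**Ground-state energies.** Let $h_\ell=\mathrm{He}_\ell/\sqrt{\ell!}$ be the orthonormal Hermite polynomials, and let $\varphi,\Phi$ be the normal density and distribution function. Expand $\mathrm{ReLU}(t+b)=\sum_\ell a_\ell(b)h_\ell(t)$. Then $\sum_\ell \ell a_\ell(b)^2\le1$ and
$$a_\ell(b)=\varphi(b)\,\mathrm{He}_{\ell-2}(-b)/\sqrt{\ell!}\qquad(\ell\ge2).\tag{1}$$
Put $\psi_{k,b}=\sum_{\ell\ge k}a_\ell(b)h_\ell$, and let $\mathcal B$ be the absolutely convex hull of the functions $\psi_{1,b}(w\cdot x)$. Up to additive constants, $\mathcal B$ is the set of two-layer networks of cost at most one. It contains $\psi_{2,b}(w\cdot x)$, because $\psi_{2,b}(t)$ equals $\Phi(-b)\mathrm{ReLU}(t+b)+\Phi(b)\mathrm{ReLU}(-t-b)$ plus a constant.

Let $G$ be the isonormal Gaussian process on $L_2(\gamma)$. For $\psi=\sum_{\ell\ge2}c_\ell h_\ell$, the field $w\mapsto G(\psi(w\cdot{}))$ is a spherical spin glass with covariance $\sum_\ell c_\ell^2(w\cdot w')^\ell$. Define
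$$e(\psi)=\lim_{d\to\infty}d^{-1/2}\,\mathbb E\sup_wG(\psi(w\cdot{})),\qquad e_k=\sup_{b\in\mathbb R}e(\psi_{k,b})\quad(k\ge2).$$
For a nonzero polynomial $\psi$, Jagannath and Tobasco (2017) show that the limit exists and equals
$$e(\psi)=\frac12\min_\phi\int_0^1\Big(\phi(t)\sum_\ell \ell(\ell-1)c_\ell^2t^{\ell-2}+\frac1{\phi(t)}\Big)dt,\tag{2}$$
where $\phi$ ranges over continuous, nonnegative, nonincreasing, concave functions.

## 3 From ground-state energies to test error

We make one standing assumption.

**Assumption 1 (Polynomial regime).** For a fixed $\alpha\in(0,1/2]$, we have $d^{1+\alpha}\le n\le d^{1/\alpha}$. The target $f^*$ is a network of fixed depth $L^*\ge2$ with $P(\theta^*)\ll\Lambda$. The trained depth satisfies $L^*\le L\le d/\log^2d$.

**Definition 2 (Critical degree).** An integer $k\ge2$ is *critical* if $e_k>e_{k+1}$. The sample size is *off-peak* if $|\log(n/d^k)|\to\infty$ for every critical $k$.

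**Lemma 3.** *The limit defining $e(\psi_{k,b})$ exists uniformly in $b$, the supremum defining $e_k$ is attained, and $0<e_{k+1}\le e_k\le1$. The integer $2$ is critical. For every $k\ge2$, at least one of $k$ and $k+1$ is critical.*

**Main result 4 (sketch).** *Two-layer minimum-norm interpolants are consistent if and only if the sample size is off-peak. When $n\asymp d^k$ with $k$ critical, their overfitting is tempered.*

**Main result 5 (sketch).** *At every depth, minimum-norm interpolants have bounded error, and they are consistent whenever the sample size is off-peak.*

The peaks occur even for $f^*=0$, and the width is unlimited. They are therefore caused by the interpolation of noise, and are unrelated to a shortage of parameters.

### 3.1 Proof of the main results

The precise statement is as follows.

**Theorem 6.** *Let Assumption 1 hold and fix $1\le p<2$. The following hold whp, simultaneously for all minimum-norm interpolants.*

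1. *$\|N_\theta-f^*\|_p\le C$.*
2. *If $n$ is off-peak, then $\|N_\theta-f^*\|_p=o(1)$.*
3. *If $L=2$ and $n\asymp d^k$ with $k$ critical, then $\|N_\theta-f^*\|_1\ge c$.*

If $n$ is not off-peak, part 3 applies along a subsequence. This gives the equivalence in Main result 4.

**Some proof ideas** An interpolant satisfies $\sum_i\xi_i\Delta(x_i)\approx n$. If $n\gg d^{k-1}$, polynomials of degree below $k$ and of bounded size contribute $o(n)$ to this sum. The higher degrees contribute at most $e_k\sqrt{nd}$ per unit of cost. Thus the cost should be at least $\Lambda/e_k$. When $n\asymp d^k$, a degree-$k$ component of size $s$ adds correlation of order $s$ and creates squared residual of order $s^2$. It is therefore profitable to keep $s$ bounded away from zero.

**Proposition 7 (Cost of fitting noise).** *Let $k\ge2$.*

1. *If $n\ll d^k$, then whp $P_L\le(1+o(1))\Lambda/e_k$.*
2. *If $n=O(d^k)$ and $k$ is critical, then whp $P_L\le(1-c)\Lambda/e_{k+1}$.*

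**Proposition 8 (Moment bound).** *Fix $A>0$ and $p<2$. Whp, every depth-$L$ interpolant with $P(\theta)\le A\Lambda$ has $\|\Delta\|_p\le C$.*

**Proposition 9 (Sharp generalization bound).** *Fix $A>0$ and $k\ge2$, and let $n\gg d^{k-1}$. Whp, every depth-$L$ interpolant with $P(\theta)\le A\Lambda$ satisfies*
$$1+c\,\mathbb E_x\min(|\Delta(x)|,1)^3\le e_kP(\theta)/\Lambda+o(1).$$

**Lemma 10 (Gaussian comparison).** *Fix $j\ge1$, $T>0$ and $\rho\in(0,1)$. Suppose $d^j=O(n)$ and $K=O(n)$, and let $x_1,\dots,x_K\sim\gamma$ be independent. Let $(\mathcal A,E)$ be one of the following pairs, where $1\le\ell\le j$:*

- *$\mathcal A=\{\psi_{j+1,b}(w\cdot x)\}_{w,b}$ and $E=e_{j+1}$;*
- *$\mathcal A=\{h_\ell(w\cdot x)-h_\ell(w'\cdot x):|w-w'|\le\rho\}$ and $E=C_j\sqrt\rho$;*
- *$\mathcal A=\{h_\ell(w\cdot x):w\in V\}$ for a fixed set $V$ of size at most $n$, and $E=0$.*

*Then, uniformly over $\lambda\in[-T,T]^K$ and $V$,*
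$$\mathbb E\Big(\sup_{f\in\mathcal A}\Big|\sum_i\lambda_if(x_i)\Big|-E\sqrt d\,|\lambda|\Big)_+=o(\sqrt{nd}).$$

#### 3.1.1 Consistency between the peaks

*Proof of Theorem 6, parts 1 and 2.* Proposition 7 with $k>1/\alpha$ gives $P(\theta)=O(\Lambda)$. Part 1 follows from Proposition 8.

For part 2, every subsequence has a further subsequence along which either $d^{k-1}\ll n\ll d^k$ for some $k\ge2$, or $n\asymp d^k$ for some $k$ with $e_k=e_{k+1}$. In both cases $n\gg d^{k-1}$. Proposition 7, applied with $k$ or $k+1$ respectively, gives $P(\theta)\le(1+o(1))\Lambda/e_k$. By Proposition 9, $\mathbb E_x\min(|\Delta|,1)^3\to0$. Part 1, with an exponent in $(p,2)$, makes $|\Delta|^p$ uniformly integrable. Hence $\|\Delta\|_p\to0$. ∎

#### 3.1.2 Inconsistency at the peaks

*Proof of Theorem 6, part 3.* By Proposition 7 and Assumption 1, there is $c_0>0$ such that whp
$$\Delta\in\mathbb R+(1-c_0)(\Lambda/e_{k+1})\,\mathcal B.$$
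Let $\omega_i=\mathrm{clip}_T(\xi_i)$, with $T$ chosen so that $\mathbb E\omega_i^2\ge1-c_0/2$. Split $\Delta=\Delta_{\le k}+\Delta_{>k}$ by Hermite degree. Lemma 10 with $j=k$, applied conditionally on the noise, gives
$$\sum_i\omega_i\Delta_{>k}(x_i)\le(1-c_0+o(1))\,n.$$

Let $\mathbf h(x)\in\mathbb R^D$ list an orthonormal basis of the polynomials of degree at most $k$, so that $D\asymp n$. By hypercontractivity, $\mathbb E|\mathbf h|^4\le CD^2$. Hence $|\sum_i\omega_i\mathbf h(x_i)|^2$ has mean at most $nD$ and variance $O(nD^2+n^2D)$. So whp
$$\sum_i\omega_i\Delta_{\le k}(x_i)\le Cn\|\Delta_{\le k}\|_2.$$

Interpolation gives $\sum_i\omega_i\Delta(x_i)\ge\sum_i\omega_i^2\ge(1-c_0/2-o(1))n$. Comparing the three bounds shows that $\|\Delta_{\le k}\|_2\ge c$. Finally, hypercontractivity and Hölder's inequality give
$$\|\Delta_{\le k}\|_2\le C\|\Delta\|_{4/3}\le C\|\Delta\|_1^{1/4}\|\Delta\|_{3/2}^{3/4}.$$
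The last factor is bounded by part 1. ∎

## 4 Conclusions, limitations, and future work

For Gaussian data in the polynomial regime, we have characterized when two-layer minimum-norm networks overfit benignly, and shown that additional layers preserve consistency.

Several questions remain. Our lower bound at the peaks is for two layers, and for deeper networks we prove only that the error there is bounded. Criticality is decided by formula (2), but we have not determined whether every $k\ge3$ is critical. The lower bound applies to the square loss, whereas the upper bounds require $p<2$. Finally, the results concern global minimizers and do not say whether gradient descent finds them.

## References

- Bartlett, Long, Lugosi, Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- Barzilai, Shamir (2026). Benign overfitting for general norms and distributions. arXiv:2609.33675.
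- Boucheron, Lugosi, Massart (2013). *Concentration Inequalities*. Oxford University Press.
- Bubeck, Eldan, Lee, Mikulincer (2020). Network size and size of the weights in memorization with two-layers neural networks. *NeurIPS*.
- Chatterjee (2009). Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381.
- El Harzli, Nam, Kuzborskij, Cuenca Grau, Louis (2026). Sufficient conditions for stability of minimum-norm interpolating deep ReLU networks. arXiv:2602.13910.
- Erba, Troiani, Zdeborová, Krzakala (2025). The nuclear route: sharp asymptotics of ERM in overparameterized quadratic networks. arXiv preprint.
- Frei, Vardi, Bartlett, Srebro (2023). Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. *COLT*.
- Ghorbani, Mei, Misiakiewicz, Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*
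- Golowich, Rakhlin, Shamir (2018). Size-independent sample complexity of neural networks. *COLT*.
- Gordon (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.*
- Harel, Hoza, Vardi, Evron, Srebro, Soudry (2024). Provable tempered overfitting of minimal nets and typical nets. *NeurIPS*.
- Huang, Sellke (2023). A constructive proof of the spherical Parisi formula. arXiv preprint.
- Jagannath, Tobasco (2017). Low temperature asymptotics of spherical mean field spin glasses. *Comm. Math. Phys.*
- Joshi, Vardi, Srebro (2024). Noisy interpolation learning with shallow univariate ReLU networks. *ICLR*.
- Karhadkar, Sietsema, Needell, Montúfar (2026). Harmful overfitting in Sobolev spaces. arXiv:2602.00825.
- Koehler, Zhou, Sutherland, Srebro (2021). Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. *NeurIPS*.
- Kornowski, Yehudai, Shamir (2023). From tempered to benign overfitting in ReLU neural networks. *NeurIPS*.
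- Ledoux, Talagrand (1991). *Probability in Banach Spaces*. Springer.
- Liang, Rakhlin, Zhai (2020). On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. *COLT*.
- Mallinar, Simon, Abedsoltan, Pandit, Belkin, Nakkiran (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. arXiv:2207.06569.
- Montanari, Saeed (2022). Universality of empirical risk minimization. *COLT*.
- Neyshabur, Tomioka, Srebro (2015). Norm-based capacity control in neural networks. *COLT*.
- Nualart, Peccati (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.*
- Ongie, Willett, Soudry, Srebro (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*.
- Peccati, Tudor (2005). Gaussian limits for vector-valued multiple stochastic integrals. *Sém. Probab. XXXVIII*.
- Rudelson, Vershynin (2006). Combinatorics of random processes and sections of convex bodies. *Ann. Math.*
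- Zhou, Dai, Koehler, Srebro (2023). Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188.
- Zhou, Koehler, Sur, Sutherland, Srebro (2022). A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. arXiv:2210.12082.

## Appendix A. Further implications of our results

**Depth does not reduce the cost of memorization.** If $d^{k-1}\ll n\ll d^k$, Propositions 7 and 9 give $P_L=(1+o(1))\sqrt{n/d}/e_k$ whp. The leading constant is the same at every admissible depth.

**Feature learning is compatible with interpolation.** With $n=d^{3/2}$, Theorem 6 gives consistency for nonlinear targets of bounded norm. At this sample size, rotation-invariant kernel methods on the sphere learn only the affine part of the target (Ghorbani et al., 2021).

## Appendix B. Additional related work

**Kernels and linear models.** Multiple descent at integer powers of $d$ is familiar for kernel interpolation (Liang et al., 2020), where the features are fixed and the estimator is linear in the labels. Barzilai and Shamir (2026) treat linear predictors under general norms. Karhadkar et al. (2026) study harmful overfitting in Sobolev spaces of fixed dimension. Erba et al. (2025) analyze quadratic networks at $n\asymp d^2$ by reduction to nuclear-norm regression.

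**Uniform convergence of interpolators.** Matching a sharp generalization bound with a sharp norm bound is the strategy of Koehler et al. (2021) for Gaussian linear regression. It was extended to other losses and to single-index networks by Zhou et al. (2022, 2023). Our peeling uses the exponential-moment method of Golowich et al. (2018). Splitting a layer into a low-rank part and a perturbation appears there and, for minimum-norm interpolants, in El Harzli et al. (2026).

**Spin glasses and memorization.** The overlap estimates (6)–(8) below follow Chatterjee (2009), who builds on an argument of Latała. Huang and Sellke (2023) use many orthogonal ground states to improve concentration. The replacement argument in Lemma 14 follows Montanari and Saeed (2022). The construction in Lemma 15 adapts the harmonic network of Bubeck et al. (2020).

## Appendix C. Omitted proofs

We use standard concentration inequalities from Boucheron et al. (2013), and the Dudley, Sudakov–Fernique and Chevet inequalities from Ledoux and Talagrand (1991). For polynomially many Gaussian points, let $X_I$ be the matrix with rows $(x_i)_{i\in I}$. A union bound shows that, with probability $1-e^{-cd}$,
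$$\max_i|x_i|\le2\sqrt d,\qquad\|X_I\|_{\rm op}^2\le C(d+|I|\log d)\quad\text{for all }I.\tag{3}$$

### C.1 Proof of Lemma 3

Since $1-R^\ell\le\ell(1-R)$ on $[-1,1]$, Sudakov–Fernique gives $\mathbb E\sup_wG(\psi(w\cdot{}))\le\|\psi'\|_2\sqrt d$. So the normalized expected supremum is 1-Lipschitz in the norm $\|\psi'\|_2$. In this norm, $\psi_{k,b}$ is a limit of polynomials, is continuous in $b$, and tends to zero as $|b|\to\infty$. This gives uniform convergence, attainment and $e_k\le1$.

Let $\psi$ be a polynomial without an $h_k$ term, let $a\ne0$, and put $e'=e(\psi+ah_k)$. The minimizer $\phi$ in (2) for $e'$ has $\int1/\phi\le2e'$. Using $\phi$ as a competitor for $e(\psi)$ and applying Cauchy–Schwarz,
$$e'-e(\psi)\ge\frac{a^2k(k-1)}2\int_0^1t^{k-2}\phi\ \ge\ \frac{a^2k(k-1)}{2}\cdot\frac{(2/k)^2}{2e'}\ \ge\ \frac{a^2}{2e'}.$$
By continuity, $e(\psi_{k,b})\ge e(\psi_{k+1,b})$, strictly if $a_k(b)\ne0$. By (1), $a_k$ is not identically zero, so $e_k>0$. Also $a_2$ never vanishes, so $e_2>e_3$. Consecutive Hermite polynomials have no common root, so $e_k>e_{k+2}$. ∎

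### C.2 Proof of Lemma 10

Each function in $\mathcal A$ is a sum of at most two centered ridge functions bounded by $C(1+|w\cdot x|)^j$. After division by $(1+|x|)^{j+1}$, these functions are Lipschitz in $(w,b)$, and $\psi_{j+1,b}$ is $O(1/|b|)$. At negligible cost, we may therefore restrict $b$ to $d^{O(1)}$ values and $\mathcal A$ to $M=d^{O(d)}$ functions.

For this finite class, $\mathbb E\sup_f|G(f)|\le(E+o(1))\sqrt d$. In the first case this follows from Lemma 3 and Gaussian concentration over the values of $b$. In the second it follows from Dudley's bound, and in the third from the Gaussian maximal inequality.

Split each ridge function at $|w\cdot x|=\sqrt{C_1\log d}$, with $C_1$ large. For the set $I$ of points above this level, (3) gives
$$C_1|I|\log d\le\sum_{i\in I}(w\cdot x_i)^2\le C(d+|I|\log d).$$
Thus $\sum_{i\in I}(w\cdot x_i)^2\le Cd$, and these points contribute $O(d+d^{j/2})=o(\sqrt{nd})$. The failure event of (3) contributes negligibly.

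The truncated functions are bounded by $B=\log^{O(1)}d$ and lie within $n^{-2}$ of the originals in $L_2$. Center them, and apply Lindeberg's replacement to the soft maximum $\beta^{-1}\log\sum_{f,\pm}\exp(\pm\beta\sum_i\lambda_if(x_i))$. The expected maximum differs from its Gaussian counterpart by $O(\beta^{-1}\log M+\beta^2KB^3)$. For the best $\beta$ this is $n^{1/3}d^{2/3}\log^{O(1)}d=o(\sqrt{nd})$. By bounded differences, the standard deviation of the maximum is $O(B\sqrt n)=o(\sqrt{nd})$. ∎

### C.3 Contraction and peeling

The following variant of the Ledoux–Talagrand inequality allows asymmetric multipliers, provided the maps are monotone.

**Lemma 11.** *Let $\lambda_i$ be independent, centered and two-valued. Let $\phi_i$ be nondecreasing and 1-Lipschitz with $\phi_i(0)=0$, and let $\Psi$ be convex and nondecreasing. For bounded $\mathcal T\subset\mathbb R^K$,*
$$\mathbb E\,\Psi\Big(\sup_{t\in\mathcal T}\sum_i\lambda_i\phi_i(t_i)\Big)\le\mathbb E\,\Psi\Big(\sup_{t\in\mathcal T}\sum_i\lambda_it_i\Big).$$

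*Proof.* Assume $\mathcal T$ is finite and treat one coordinate at a time. The supremum then has the form $\max_{(A,t)}(A+\lambda\phi(t))$. Let $\lambda$ equal $a>0$ with probability $r$ and $-a'$ with probability $r'$, where $ra=r'a'$. Let the two maxima be $M=A+a\phi(t)$ and $M'=A'-a'\phi(t')$.

Optimality gives $\phi(t)\ge\phi(t')$. In case of equality, we can use the same maximizer twice. So we may assume $t\ge t'$, and then $D=t-\phi(t)\ge D'=t'-\phi(t')$. Let $D_0$ be the point of $[D',D]$ closest to zero. After removing $\phi$, the expectation is at least
$$r\Psi(M+aD_0)+r'\Psi(M'-a'D_0).$$
If $D_0>0$, then $\phi(t')\ge0$, so $M\ge A'+a\phi(t')\ge M'$. If $D_0<0$, then $\phi(t)\le0$, so $M'\ge A-a'\phi(t)\ge M$. In either case we have a mean-preserving spread of $(M,M')$, and convexity finishes the proof. ∎

**Lemma 12.** *Let $\mathcal H_0$ be a symmetric convex class with $|g(x)|\le|x|+1$. Let $\mathcal H_{l+1}$ be the absolutely convex hull of $\{\mathrm{ReLU}(g+b)-\mathrm{ReLU}(b):g\in\mathcal H_l,\ b\in\mathbb R\}$.*

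*(a) Suppose the pre-activations of some layer lie in $\mathbb R+t_i\mathcal H_0$ with $t_i\ge0$, and the $l$ later layers have unit Frobenius norm. Then the output lies in $\mathbb R+|t|\mathcal H_l$.*

*(b) Fix $K\le d^{O(1)}$ points of norm at most $d$. Let $\lambda_i$ be as in Lemma 11 with $|\lambda_i|\le T$. Put $S_l=\sup_{g\in\mathcal H_l}\sum_i\lambda_ig(x_i)$ and $\rho^2=\sup_{g\in\mathcal H_0}\sum_ig(x_i)^2$. For $l\le d$,*
$$\mathbb ES_l\le\mathbb ES_0+CT(\rho\sqrt{l\log d}+1).$$

*Proof.* (a) By homogeneity, a layer $W$ replaces $t$ by $(\sum_j|W_{ij}|t_j)_i$. This vector has norm at most $\|W\|_F|t|$.

(b) Let $l\ge1$. All function values are bounded by $d+1$, so we may take $|b|\le d+1$. Rounding $b$ to a grid of mesh $1/(Kl)$ costs at most $2T/l$ per layer. Sum over grid points and signs, and apply Lemma 11 with $\Psi(u)=e^{\beta u}$ at each layer. This gives
$$\mathbb Ee^{\beta S_l}\le d^{Cl}e^{2\beta T}\,\mathbb Ee^{\beta S_0}.$$
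The function $S_0$ is convex and $\rho$-Lipschitz in $\lambda$, so $\log\mathbb Ee^{\beta S_0}\le\beta\mathbb ES_0+C\beta^2T^2\rho^2$. Apply Jensen's inequality and optimize $\beta$. ∎

If an interpolant has the form $c+Pg$ with $g\in\mathcal H_l$ and $P=O(\Lambda)$, then evaluating it at $x_1$ shows that $|c|\le n$ whp. We use this in the next two proofs.

### C.4 Proof of Proposition 8

Take $\mathcal H_0=\{x\mapsto v\cdot x:|v|\le1\}$. By Lemma 12(a), $\Delta$ belongs to the deterministic class
$$\mathcal D=\{c+A\Lambda g-f^*:|c|\le n,\ g\in\mathcal H_{L-1}\}.$$
Add $n$ independent ghost points, and assume (3) for all $2n$ points. On any $v\ge d$ of them, Lemma 12(b) and $L\log^2d\le d$ bound the unnormalized Rademacher average of $\mathcal H_{L-1}$ by $C\sqrt{vd}$.

Fix $c$ and a dyadic $T\in[2,\Lambda]$. If the functions $\mathrm{clip}_{3T}(\Delta)$ shatter $v\ge d$ points at a scale proportional to $T$, then $Tv\le C\Lambda\sqrt{vd}$. So their fat-shattering dimension at this scale is at most $Cn/T^2$.

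We use Theorem 4.4 of Rudelson and Vershynin (2006). A class bounded by one on $N$ points has sup-norm entropy at scale $t$ at most $Cv\log(N/(vt))\log^{1/2}(2N/v)$, where $v$ is its fat-shattering dimension at a scale proportional to $t$. Including a grid for $c$, we obtain a $T/2$-cover of $\mathrm{clip}_{3T}(\mathcal D)$ of size at most $e^{s_T}$, where
$$s_T=CnT^{-2}\log^2T\ge d.$$

Whp $|\xi|^2\le2n$, so an interpolant has $|\Delta|>T$ on at most $s_T$ training points. Suppose also that $\gamma(|\Delta|\ge3T)\ge16s_T/n$. With conditional probability at least $1/2$, there are $8s_T$ ghost points with $|\Delta|\ge3T$. Some element of the cover then has absolute value at least $2T$ on at least $8s_T$ ghost points and at most $s_T$ training points.

Under random swaps of training and ghost points, Hoeffding's inequality bounds the probability of this by $e^{-2s_T}$ for each element. A union bound shows that whp
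$$\gamma(|\Delta|\ge3T)\le CT^{-2}\log^2T\quad\text{for all dyadic }T\in[2,\Lambda].$$
In particular, $\Delta$ has bounded median. It is $C\Lambda$-Lipschitz, so its tail at a level $t\ge3\Lambda$ is at most $C\min(\Lambda^{-2}\log^2\Lambda,\ e^{-ct^2/\Lambda^2})$. Integrating the tails gives $\|\Delta\|_p\le C$. ∎

### C.5 Proof of Proposition 9

Fix a small $\epsilon$ and a large $T$. In this proof, constants $C$ do not depend on them.

**Splitting the second layer.** Let $\mathcal P$ be the space of centered polynomials of degree below $k$, of dimension $D=O(d^{k-1})$. Let $m=\lceil D/(\epsilon^4d)\rceil$, and fix a minimal $\epsilon^4$-net of the sphere. For each $m$-tuple $V$ of net points, let $\mathcal A_V$ be the absolutely convex hull of
$$\{h_\ell(w\cdot x)-h_\ell(w'\cdot x):|w-w'|\le\epsilon^4\}\ \cup\ \{h_\ell(w\cdot x):w\in V\}\ \cup\ \{u\in\mathcal P:\|u\|_2\le m^{-1/2}\},$$
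where $1\le\ell<k$. Define
$$\mathcal H_0^V=\mathcal B\cap\big(\mathrm{absconv}\{\psi_{k,b}(w\cdot x)\}+\epsilon^{-1}\mathcal A_V\big).$$
The number of tuples $V$ is $\exp(O(d^{k-1}))=e^{o(n)}$.

Factor out $P(\theta)$, so that every layer has unit Frobenius norm. Up to a constant, the vector of second-layer pre-activations is $\sum_jv_j\psi_{1,b_j}(w_j\cdot x)$ with $\sum_j|v_j|\le1$. Put $p_j=\psi_{1,b_j}-\psi_{k,b_j}$, round $w_j$ to a net point $\bar w_j$, and let $\bar g=\sum_jv_jp_j(\bar w_j\cdot x)$.

Sample $m$ indices with probabilities $|v_j|$, assigning leftover probability to the zero function. This is Maurey's method. It yields an average $\hat g$ of terms $(v_j/|v_j|)p_j(\bar w_j\cdot x)$ with $\mathbb E_x|\bar g-\hat g|^2\le1/m$. Let $V$ contain the sampled directions.

For coordinate $i$, let $s_i=\sum_j|v_{ji}|$, let $\hat s_i$ be the corresponding sum for $\hat g$, and let $r_i=\sqrt m\,\|\bar g_i-\hat g_i\|_2$. The vectors $s,\hat s,r$ have norm at most one. The $i$th pre-activation lies in $\mathbb R+t_i\mathcal H_0^V$, where $t=s+\epsilon(\sqrt k\,s+\sqrt k\,\hat s+r)$. By Lemma 12(a),
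$$N_\theta\in\mathbb R+(1+C\epsilon)P(\theta)\,\mathcal H^V_{L-2}.\tag{4}$$

**A monotone loss.** For $z=(x,\xi)$, put $\omega=\mathrm{clip}_T(\xi)$ and
$$\mathcal L_f(z)=\big(\omega^2-\omega\,\mathrm{clip}_T(f(x)-f^*(x))\big)_+\in[0,2T^2].$$
An interpolant has zero loss at every training point. For fixed $t$,
$$\mathbb E(\omega^2-\omega t)_+=\mathbb E\omega^2+\mathbb E(\omega t-\omega^2)_+\ge\mathbb E\omega^2+c\min(|t|,1)^3.\tag{5}$$

Fix $V$, a constant $c'$, and $P=O(\Lambda)$. For the class $c'+P\mathcal H_{L-2}^V$, let
$$U(N)=\mathbb E\sup_f\sum_{i\le N}\big(\mathbb E\mathcal L_f-\mathcal L_f(z_i)\big).$$
Draw $K=\lceil n/\epsilon\rceil$ examples and independent Bernoulli selectors $\delta_i$ of mean $\bar\delta=n/K$. Average over the unselected examples using Jensen's inequality. Since $U$ is $2T^2$-Lipschitz and $\mathbb E|\sum_i\delta_i-n|\le\sqrt n$, this gives
$$(1-\bar\delta)U(n)\le\mathbb E\sup_f\sum_{i\le K}(\bar\delta-\delta_i)\mathcal L_f(z_i)+O(\sqrt n).$$

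For $f=c'+Pg$, the quantity $-\mathcal L_f(z_i)$ is a nondecreasing 1-Lipschitz function of $P\omega_ig(x_i)$. Subtracting its value at zero does not change the expectation. Put $\lambda_i=(\delta_i-\bar\delta)\omega_i$, and apply Lemmas 11 and 12(b) conditionally on the examples. Since $\mathcal H_0^V\subseteq\mathcal B$, the radius in Lemma 12 is at most $\|X\|_{\rm op}+\sqrt K$, whose mean is $O(\sqrt n)$. Therefore
$$(1-\bar\delta)U(n)\le P\,\mathbb E\sup_{g\in\mathcal H_0^V}\sum_i\lambda_ig(x_i)+o(n).$$

The vector $\lambda$ is independent of the inputs, and $\mathbb E|\lambda|^2\le n$. The polynomial ball in $\mathcal A_V$ has expected supremum at most $\sqrt{nD/m}\le\epsilon^2\sqrt{nd}$. Lemma 10 with $j=k-1$ handles the other three classes. Hence
$$U(n)\le(e_k+C\epsilon)P\sqrt{nd}+o(n).$$

By bounded differences, the supremum exceeds $U(n)+\epsilon n$ with probability $e^{-\Omega(n)}$. Take a union bound over the $e^{o(n)}$ tuples $V$ and over grids of mesh $1/d$ for $P$ and $c'\in[-n,n]$. By (4) and (5), whp every interpolant under consideration satisfies
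$$\mathbb E\omega^2+c\,\mathbb E_x\min(|\Delta|,1)^3\le e_kP(\theta)/\Lambda+C\epsilon.$$
Let $\epsilon\to0$ and $T\to\infty$. ∎

### C.6 Proof of Proposition 7

We first fit the noise in a Gaussian model, then transfer the fit approximately to the real inputs, and finally remove the residual.

Identify the degree-$\ell$ Hermite component of $f$ with a symmetric tensor $F_\ell$, through the isometry $h_\ell(w\cdot x)\mapsto w^{\otimes\ell}$. Let $\|f\|_\flat$ be the supremum, over $1\le r<\ell$, of the operator norm of $F_\ell$ flattened into a $d^r\times d^{\ell-r}$ matrix. Put $\|f\|_\sharp=\|f\|_4+\|\nabla f\|_2$.

**Lemma 13 (Averaged ground states).** *Fix $k\ge2$ and $\epsilon>0$, and let $b$ attain $e_k$. For a signed measure $\mu$ on the sphere, put $f_\mu=\int\psi_{2,b}(w\cdot x)\,d\mu$. Let $\mathcal M_k$ be the convex set of $\mu$ such that $|\mu|$ has mass at most one, has density at most $e^{Cd}$ relative to the uniform law, and*
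$$\Big\|\int ww^\top d|\mu|\Big\|_{\rm op}\le\delta_d,\qquad\|f_\mu\|_\sharp\le Cd^{(1-k)/2},\qquad\|f_\mu\|_\flat\le\delta_d\,d^{(1-k)/2}.$$
*For suitable $C$ and $\delta_d\to0$, and all large $d$, we have $\mathbb E\sup_{\mu\in\mathcal M_k}G(f_\mu)\ge(e_k-\epsilon)\sqrt d$.*

*Proof.* Write $G(\psi_{2,b}(w\cdot{}))=\sum_{\ell\ge2}a_\ell\langle Y_\ell,w^{\otimes\ell}\rangle$ with independent standard Gaussian tensors $Y_\ell$. Let $\bar Y_\ell$ be the projection of $Y_\ell$ onto symmetric traceless tensors, and set
$$H(w)=\sum_{\ell=k}^Ja_\ell\langle\bar Y_\ell,w^{\otimes\ell}\rangle.$$
The covariance of $\langle\bar Y_\ell,w^{\otimes\ell}\rangle$ is the monic Gegenbauer polynomial in $R=w\cdot w'$, whose coefficient of $R^{\ell-2i}$ is $O(d^{-i})$. So the covariance $\zeta$ of $H$ satisfies
$$|\zeta(R)|\le C(|R|+d^{-1/2})^k.$$
By Sudakov–Fernique, the discarded trace parts have expected supremum $O(1)$. For large fixed $J$, we thus have $\mathbb E\sup H\ge(e_k-\epsilon)\sqrt d$. The standard bound on injective norms of Gaussian tensors gives $\mathbb E\,\mathrm{Lip}(H)^2\le Cd$.

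Let $\mu_H$ be the probability measure with density proportional to $e^{\beta H}$, where $\beta^2=Bd$. The Gibbs mean of $H$ is at least $\beta^{-1}\log\int e^{\beta H}$. Restricting this integral to a small cap around the maximizer shows that $\mathbb E\int H\,d\mu_H\ge(e_k-2\epsilon)\sqrt d$ for large fixed $B$.

Let $H_t$ be a $t$-correlated copy of $H$. Put $\tau=1-\epsilon$ and $\nu_H=\mathbb E[\mu_{H_\tau}\mid H]$. Then
$$\mathbb E\int H\,d\nu_H=\tau\,\mathbb E\int H\,d\mu_H\ge(e_k-3\epsilon)\sqrt d.$$
The maximal density of $\nu_H$ has expectation at most $\mathbb Ee^{2\beta\sup|H|}\le e^{Cd}$.

*Overlap estimates.* Draw $w^1,w^2,\ldots$ from $\mu_H$ and $v^1,v^2,\ldots$ from $\mu_{H_t}$, independently given the fields. Let $\langle\cdot\rangle_t$ denote the total expectation. Each $R_{ij}=w^i\cdot v^j$ has the law of $R=R_{11}$. If $F$ depends on the first $s$ points of each sequence, Gaussian integration by parts gives
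$$\frac d{dt}\langle F\rangle_t=\beta^2\sum_{i,j\le s}\big\langle F\cdot\big(\zeta(R_{ij})-\zeta(R_{i,s+1})-\zeta(R_{s+1,j})+\zeta(R_{s+1,s+1})\big)\big\rangle_t.\tag{6}$$

Apply this to $F=e^{a(t)dR^2}$ with $a(t)=1/4-C_2t$. While $a\ge0$, rearrangement gives $\langle R_{ij}^2F\rangle_t\le\langle R^2F\rangle_t$. For large $C_2$, the total derivative is therefore at most $C\langle F\rangle_t$. At $t=0$ the two points are independent and uniform, so $\langle F\rangle_0\le\sqrt2$. Thus, for some constant $t_0\in(0,\tau^2)$,
$$\langle e^{dR^2/8}\rangle_{t_0}\le C.\tag{7}$$

Expanding $\int w^{\otimes\ell}d\mu_H$ in Hermite polynomials of the disorder shows that $m_\ell(t)=\langle R^\ell\rangle_t$ is a power series with nonnegative coefficients, of sum at most one. Hölder's inequality and the definition of $\nu_H$ give
$$m_\ell(t^s)\le m_\ell(t)^s\quad(0<s\le1),\qquad\mathbb E\Big|\int w^{\otimes\ell}d\nu_H\Big|^2=m_\ell(\tau^2).\tag{8}$$

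*The case $k=2$.* Let $j=\lceil\eta d\rceil$ and write $\tau^2=t_0^s$. By (7) and (8), $m_{2j}(\tau^2)\le(C\eta)^{js}$. Let $V$ be spanned by the top $j$ eigenvectors of $\int ww^\top d\nu_H$, and let $w_V$ be the projection of $w$ onto $V$. Since $\dim\mathrm{Sym}^j(V)\le4^j$, Cauchy–Schwarz gives
$$\int|w_V|^{2j}d\nu_H\le2^j\Big|\int w^{\otimes2j}d\nu_H\Big|.$$
By Jensen's inequality, $\mathbb E\int|w_V|^2d\nu_H\le2(C\eta)^{s/2}$.

Let $\mu$ be the average of $\nu_H$ over the orthogonal group of $V$. For small fixed $\eta$, this loses at most $\epsilon\sqrt d$ in expected energy. It preserves the density bound and gives $\int ww^\top d\mu\preceq I/j$. Hence $f_\mu$ is centered and $j^{-1/2}$-Lipschitz, so $\|f_\mu\|_\sharp\le Cd^{-1/2}$. For every unit tensor $A$ of order $r\ge1$, we have $\int\langle A,w^{\otimes r}\rangle^2d\mu\le1/j$. So $\|f_\mu\|_\flat\le1/j$.

*The case $k\ge3$.* We claim that $m_{2j}(t)\le C_jd^{-j}$ for every fixed $j$ and all $t\le\tau^2$. By (7), this holds up to $t_0$. Suppose it holds up to $t$. By (8), $m_{2j}\le C_jd^{-0.9j}$ up to $t^{0.9}$. On this interval, the probability that $|R|>d^{-0.4}$ is therefore smaller than any power of $d$. Since $|\zeta(R)|\le Cd^{-1.2}$ when $|R|\le d^{-0.4}$, equation (6) gives
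$$m_{2j}'\le Cd^{-0.2}m_{2j}+O(d^{-j}).$$
Grönwall's inequality extends the claim to $t^{0.9}$. Finitely many repetitions reach $\tau^2$.

Iterating (6) and applying Hölder's inequality now gives, on $[0,\tau^2]$ and for fixed $\ell,r$,
$$m_\ell^{(r)}\le Cd^{\,r-(\ell+rk)/2}.\tag{9}$$
Since $|R|^\ell\le|R|^{k+1}$ for $\ell>k$, we also have $m_\ell'\le Cd^{1/2-k}$ uniformly over $\ell>k$.

Take $\mu=(\nu_H-\nu_{-H})/2$, which has the same expected energy as $\nu_H$. The tensor $M_\ell=\int w^{\otimes\ell}d\mu$ has only odd Hermite orders in the disorder.

- For $\ell>k$, we have $\mathbb E|M_\ell|^2\le m_\ell(\tau^2)-m_\ell(0)\le Cd^{1/2-k}$.
- For $2\le\ell\le k$, the orders three and higher contribute at most $m_\ell'''(\tau^2)\le Cd^{1/2-k}$, by (9).
- The first-order part is a rotation-equivariant linear function of $\bar Y_k,\dots,\bar Y_J$. By Schur's lemma, it vanishes for $\ell<k$ and equals $c_d\bar Y_k$ for $\ell=k$. Moreover, $c_d^2\,\mathbb E|\bar Y_k|^2\le m_k'(0)\le Cd^{1-k}$.

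We have $\mathbb E|\bar Y_k|^2\asymp d^k$. By comparison with $Y_k$, each flattening of $\bar Y_k$ has expected norm $O(d^{(k-1)/2})$. It follows that
$$\mathbb E\|\nabla f_\mu\|_2^2\le Cd^{1-k},\qquad\mathbb E\|f_\mu\|_\flat=o(d^{(1-k)/2}).$$
Hypercontractivity gives the required $L_4$ bound for the degrees up to $6k$. The remaining part of $f_\mu$ has bounded $L_8$ norm, and expected squared $L_2$ norm at most $m_{6k}(\tau^2)=O(d^{-3k})$. By interpolation, its expected $L_4$ norm is $O(d^{-k/2})$. Finally, $\mathbb E\|\int ww^\top d|\mu|\|_{\rm op}\le m_2(\tau^2)^{1/2}\to0$.

*Conclusion.* In both cases, Markov's inequality allows us to choose $C$ and $\delta_d$ so that $\mu\in\mathcal M_k$ with probability at least $1-\epsilon^2$. Replace $\mu$ by zero otherwise. This loses at most $\epsilon(\mathbb E\sup|H|^2)^{1/2}\le3\epsilon\sqrt d$. The measure $\mu$ depends only on $H$, and the rest of the field is independent of $H$ and centered. Hence $\mathbb EG(f_\mu)=\mathbb E\int H\,d\mu$. Rescaling $\epsilon$ finishes the proof. ∎

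**Lemma 14 (Approximate fit).** *Let $q=2+2\alpha$. In case 1 of Proposition 7, let $P=(1+\epsilon)\Lambda/e_k$ for any fixed $\epsilon>0$. In case 2, let $P=(1-c)\Lambda/e_{k+1}$ for a small $c>0$. Then, in probability,*
$$\inf_{f\in P\mathcal B}\frac1n\sum_i|f(x_i)-\xi_i|^q\to0.$$

*Proof.* Let $\mathbf Gf=(G_1(f),\dots,G_n(f))$, with independent copies $G_i$ of $G$.

*Fitting in the Gaussian model.* For a class $\mathcal F$ of $L_2$ radius $r$, the inequalities of Gordon (1985) and Gaussian concentration give, whp,
$$\Big|\sup_{f\in\mathcal F}\langle\lambda,\mathbf Gf\rangle-\mathbb E\sup_{f\in\mathcal F}G(f)\Big|\le2r\sqrt n\quad\text{for all unit }\lambda.\tag{10}$$
If $n\ll d^k$, Lemma 13 and (10) show that the convex set $\{\mathbf Gf_\mu:\mu\in\mathcal M_k\}$ contains the ball of radius $(e_k-\epsilon')\sqrt d$ around zero. Here $\epsilon'>0$ can be any fixed number. In case 1, this fits $\xi$ exactly at cost $P$.

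In case 2, use Lemma 13 with accuracy $\epsilon_0=(e_k-e_{k+1})/2$. By Gaussian concentration in the direction of $\xi$, and by (10), whp some $u=\mathbf Gf_\mu/\sqrt d$ with $\mu\in\mathcal M_k$ satisfies
$$\langle u,\xi\rangle\ge(e_{k+1}+\epsilon_0-o(1))\sqrt n,\qquad|u|\le C_1.$$
With $s=\epsilon_0/C_1^2$, expanding the square gives
$$|\xi-s\sqrt n\,u|\le(1-se_{k+1}-s\epsilon_0/2+o(1))\sqrt n.$$
The vector $s\sqrt n\,u$ costs $s\Lambda$. Since $n\ll d^{k+1}$, the remainder can be fitted using the ball provided by $\mathcal M_{k+1}$. For small $\epsilon'$, the total cost is at most $(1-s\epsilon_0/4)\Lambda/e_{k+1}$.

In both cases, whp $\xi=\mathbf G\bar f$, where
$$\bar f=P\,\mathbb E_{(\sigma,b,w)\sim Q}\,\sigma\,\psi_{2,b}(w\cdot x).$$
Here $Q$ is a law on $\{-1,0,1\}\times\{b_1,b_2\}\times S^{d-1}$, with two fixed biases, and unused mass has $\sigma=0$ and uniform $w$. It has density at most $e^{Cd}$ relative to the uniform law $\Pi$. Moreover, $\|\mathbb E_Qww^\top\|_{\rm op}=o(1)$, $\|\bar f\|_\sharp\le C$ and $\|\bar f\|_\flat=o(1)$, with deterministic bounds.

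*Sampling neurons.* Fix $\eta\in(0,1)$ and let $m=\lceil\Lambda^2/\eta^2\rceil$. For $W\sim Q^m$, put
$$f_W=\frac Pm\sum_{j\le m}\sigma_j\psi_{2,b_j}(w_j\cdot x)\in P\mathcal B.$$
Khintchine's inequality gives $\mathbb E_W\|f_W-\bar f\|_\sharp\le C\eta$. It also gives
$$\mathbb E_W\sum_i|G_i(f_W)-\xi_i|^q\le C\eta^q\sup_{w,\,b\in\{b_1,b_2\}}\sum_i|G_i(\psi_{2,b}(w\cdot{}))|^q\le C\eta^qn.$$
The last step holds whp by Chevet's inequality, since $d^{q/2}\le n$.

To bound the flattenings, symmetrize with random signs and expand the fourth Schatten moment. Each of the three pairings of indices contributes at most $\sum_{j,j'}(w_j\cdot w_{j'})^2$. Summing over degrees and flattenings,
$$\mathbb E_W\|f_W-\bar f\|_\flat^4\le C(P/m)^4\big(m+m^2\|\mathbb E_Qww^\top\|_{\rm op}\big)=o(1).$$

Thus there is a deterministic set $\mathcal W=\{W:\|f_W\|_\sharp\le C,\ \|f_W\|_\flat\le\delta_d'\}$, with $\delta_d'\to0$, such that whp
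$$\Pi^m\Big\{W\in\mathcal W:\sum_i|G_i(f_W)-\xi_i|^q\le C\eta^qn\Big\}\ge\tfrac12e^{-Cdm}.\tag{11}$$

*Transfer to the real inputs.* For fixed $\beta>0$ and fields $U_1,\dots,U_n$, define
$$F(U)=-\log\int_{\mathcal W}\exp\Big(-\beta\sum_i|U_i(f_W)-\xi_i|^q\Big)d\Pi^m.$$
By (11), $\Pi^m(\mathcal W)\ge e^{-O(n)}$. Jensen's inequality then gives $\mathbb EF(\mathbf G)^2=O(n^2)$. Together with (11), this yields
$$\mathbb EF(\mathbf G)\le C\beta\eta^qn+Cdm+o(n).$$

Replace $G_i(f)$ by $f(x_i)$, one index at a time. Conditionally on the other indices, the relevant term is
$$-\log\int e^{-\beta|U_i(f_W)-\xi_i|^q}\,d\rho(W)$$
for a probability measure $\rho$ on $\mathcal W$. We show that its expectation changes by $o(1)$, uniformly in $\rho$.

The term is nonnegative and at most $\beta\int|U_i(f_W)-\xi_i|^qd\rho$, which is bounded in $L_{4/q}$. So we may truncate $-\log$ and approximate it uniformly on $[0,1]$ by a polynomial. Each monomial is an average of a bounded Lipschitz function of finitely many values $U_i(f_W)$.

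It therefore suffices to show that such values are asymptotically jointly Gaussian. The gradient bound lets us discard high Hermite degrees uniformly. For each remaining degree, the contractions satisfy
$$|F_\ell\otimes_rF_\ell|\le\|f_W\|_\flat\,|F_\ell|\to0\qquad(1\le r<\ell).$$
A fixed number of Wiener chaos variables with vanishing contractions and convergent covariances converge jointly to the Gaussian law with those covariances (Nualart and Peccati, 2005; Peccati and Tudor, 2005). Applying this along subsequences gives the required uniformity.

The $n$ replacements therefore change $\mathbb EF$ by $o(n)$. For the real inputs, $F\ge\beta\inf_W\sum_i|f_W(x_i)-\xi_i|^q$. Divide by $\beta n$, and let $d\to\infty$, then $\beta\to\infty$, then $\eta\to0$. ∎

For $u\in\mathbb R^n$, let $\kappa(u)$ be the infimum cost of a two-layer network with values $u$ on the sample.

**Lemma 15 (Exact fit).** *Fix $q>2$. Whp, for all $u\in\mathbb R^n$,*
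$$\kappa(u)\le C\Lambda\Big(\frac1n\sum_i|u_i|^q\Big)^{1/q}.$$

*Proof.* Let $\rho_{ij}$ be the cosine between $x_i$ and $x_j$. Put $r_i=|x_i|/\sqrt d$ and $\vartheta=C\sqrt{\log d/d}$. By sub-Gaussian tail bounds, whp $|r_i-1|\le\vartheta$, $|\rho_{ij}|\le\vartheta$ for $i\ne j$, and
$$\sum_{j\in I\setminus\{i\}}\rho_{ij}^2\le C(s/d)\log(en/s)\quad\text{for all }i\text{ and all }I\text{ of size }s\ge1.$$
The neuron $\mathrm{ReLU}(2x_i\cdot x/|x_i|^2-1)$ isolates $x_i$. So $\kappa$ is a finite seminorm with $\kappa(u)\le\sum_i|u_i|$. In particular, we may use integrals of networks.

We claim that, if $u$ is supported on a set $I$ of size $s$ and $\max_i|u_i|\le1$, then
$$\kappa(u)\le C\sqrt{s/d}\,\log^2(en/s).\tag{12}$$
It suffices to find, at this cost, an approximation with entrywise error at most $1/2$ on $I$ and total absolute error $O(d^{-1/2})$ outside $I$. Indeed, the supremum of $\kappa(u)$ over such $u$ is then at most the right side of (12) plus half of itself.

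*Small supports.* Suppose $s\le d/\log^4d$. Treating positive and negative parts separately, assume $u\ge0$. With independent signs $\sigma_j$, put
$$v=\sum_j\sigma_ju_jx_j/|x_j|^2,\qquad f(x)=2\,\mathbb E\,\mathrm{ReLU}(v\cdot x-1/20).$$
The cost is $O(\sqrt{s/d})$. The difference $v\cdot x_i-\sigma_iu_i$ is sub-Gaussian with variance proxy $O(\log^{-3}d)$. So $f(x_i)=(u_i-1/20)_++o(1)$ on $I$, and $f(x_i)\le e^{-c\log^3d}$ outside $I$.

*Large supports.* Suppose $s>d/\log^4d$. Choose a fixed integer $J$ with $n\vartheta^{J/4}\le1$. Choose smooth compactly supported $\chi_1,\chi_2$ with $\chi_2'(0)=1$ and
$$\mathbb E_{t\sim N(0,1)}\,\chi_1(t)h_\ell(t)=\mathbf 1\{\ell=J\}\qquad(0\le\ell\le J).$$
For a small constant $c_1$, let $\eta=c_1\min\{1,((s/d)\log(en/s))^{-1/2}\}$. For $z\sim\gamma$, put $t_j=z\cdot x_j/|x_j|$ and
$$v=\eta\sum_ju_jh_J(t_j)\frac{x_j}{|x_j|^2},\qquad f(x)=\eta^{-1}\,\mathbb E_z\,\chi_1(z\cdot x/\sqrt d)\,\chi_2(v\cdot x).$$
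For $\ell\ge J/2$, the covariance matrix $(\rho_{jj'}^\ell)$ of the variables $h_\ell(t_j)$ has norm at most two, by Gershgorin's theorem. In particular, $\mathbb E|v|^2\le C$.

By Radon inversion, every smooth compactly supported function on $\mathbb R^2$ is an integral of ReLU units of finite cost (Ongie et al., 2020). Apply this to $\chi_1\otimes\chi_2$. It follows that $f$ has cost $O(1/\eta)$. This is within the bound (12), since $\log(en/s)\ge\alpha\log d$ when $s\le d$.

Fix $i$, and write $v\cdot x_i=\eta u_ih_J(t_i)+p(t_i)$. Here $p$ collects the terms with $j\ne i$. It is a polynomial whose coefficients depend on the component of $z$ orthogonal to $x_i$. Each derivative multiplies the $j$th term by $\rho_{ij}$ and lowers its Hermite degree by one. Hence
$$\|p^{(r)}(t_i)\|_2\le Cc_1\vartheta^r\quad(r\le J/2),\qquad\|p^{(r)}(t_i)\|_2\le C\sqrt n\,\vartheta^r\le C\vartheta^{r/2}\quad(r>J/2).$$
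By hypercontractivity, every fixed moment norm of the supremum of $|p^{(r)}|$ over a bounded interval is $O(\vartheta^{r/2})$.

The substitution $a=r_it_i$ gives
$$\mathbb E\,\chi_1(r_it_i)\chi_2(p(t_i))=\mathbb E_{a\sim N(0,1)}\,\chi_1(a)F(a),\qquad F(a)=r_i^{-1}e^{a^2(1-r_i^{-2})/2}\,\mathbb E\chi_2(p(a/r_i)).$$
By the chain rule, $F^{(J)}=O(\vartheta^{J/2})$ on bounded intervals. Since $\chi_1$ annihilates polynomials of degree below $J$, Taylor's theorem bounds this expectation by $C\vartheta^{J/2}\le Cn^{-2}$. As $1/\eta=O(\sqrt n)$, we get $f(x_i)=O(n^{-3/2})$ outside $I$.

For $i\in I$, we have
$$\chi_2(p+\eta u_ih_J)-\chi_2(p)=\eta u_ih_J\cdot\big(1+O(|p|+\eta|h_J|)\big).$$
So $f(x_i)=u_i+O(c_1)+o(1)$. Taking $c_1$ small proves (12).

*General vectors.* Normalize so that $\sum_i|u_i|^q=n$. By (12), the entries of size at most one cost $C\Lambda$. For $j\ge1$, at most $n2^{-(j-1)q}$ entries have size in $(2^{j-1},2^j]$. They cost at most $C\Lambda\,j^2\,2^{-j(q/2-1)}$, which is summable. ∎

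*Proof of Proposition 7.* Lemma 14 fits $\xi$ approximately at cost $P$. Lemma 15 removes the residual at cost $o(\Lambda)$.

Appending a layer of width one, with weight one and a large bias that is subtracted at the output, preserves both the values on the sample and $P(\theta)$. Extend the noise network in this way to depth $L^*$. Balance its layers and those of the teacher, and run the two networks in parallel. The result interpolates the labels, and its norm product is at most
$$\big((P+o(\Lambda))^{2/L^*}+P(\theta^*)^{2/L^*}\big)^{L^*/2}=P+o(\Lambda).$$
Extend this network to depth $L$ in the same way. In case 1, let $\epsilon\to0$. ∎
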